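\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\R}{\mathbb{R}}

\title{Semi-Global Disturbance Rejection for Uncertain Passive AUVs, Damped or Not, With Arbitrarily Small Magnitude and Rate Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies station keeping of uncertain, fully actuated autonomous underwater vehicles (AUVs) from noisy pose measurements, with thrust limited in magnitude and rate. A recent theorem on input-constrained active disturbance rejection control (ADRC) gives semi-global practical stability. It presupposes that the estimated lumped uncertainty stays below the magnitude limit, and it does not guarantee a prescribed rate limit. We remove that hypothesis and enforce both limits for passive models with uniformly positive definite inertia and bounds that are uniform in the pose. The limits need only exceed the bounds on the static load and on the disturbance rate, by any positive margin. The controller adds a braking mode to ADRC, in which exponential weights blend the disturbance estimates of a finite, possibly very large, bank of models. With high bandwidths and small noise, it achieves semi-global practical stability over any known, finitely parameterized family with Lipschitz parameter dependence and polynomial growth, even without damping. It achieves global practical stability over nonparametric, pose-periodic families whose drag grows without bound with speed. A converse shows that the rate threshold cannot be lowered, nor can the magnitude threshold in a channel without restoring force.
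\end{abstract}

\begin{IEEEkeywords}
Active disturbance rejection control, Autonomous underwater vehicles, Magnitude and rate saturation, Passivity, Exponential weights.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Inspection and survey missions require autonomous underwater vehicles (AUVs) to hold a pose against waves and currents. The inertia and drag of these vehicles are poorly known, and their thrusters deliver a bounded force that changes at a bounded rate \cite{fossen}. When the environment consumes nearly all of this capacity, little is left to stop a moving vehicle. It is therefore important to know how much spare capacity stabilization requires.

Several methods treat such limits. Known linear systems that are stabilizable by bounded inputs can be globally stabilized with prescribed bounds on the input and its derivatives \cite{laporte}. Adaptive controllers with magnitude and rate limits give global results for open-loop stable plants and regional results otherwise \cite{yong,gaudio}. For marine vehicles, dynamic surface control gives ultimate boundedness \cite{ellenrieder}, and anti-windup schemes are studied in \cite{sarhadi}. Adaptive performance control covers coupled AUV dynamics with state feedback and magnitude limits \cite{gkesoulis}, and single-input systems with output feedback and both limits \cite{trakas}. However, the feasibility conditions in \cite{gkesoulis,trakas} depend on the initial conditions and on the size of the nonlinearities over the resulting operating set.

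Active disturbance rejection control (ADRC) cancels a lumped uncertainty reconstructed by an extended state observer (ESO) \cite{han,freidovich,lee}. The closest work to ours is the input-constrained ADRC (IC-ADRC) of Le, Tan, Yang, Monty, and Pu \cite{le}, which passes the command through a saturation and then a low-pass filter. Their Theorem~1 asserts semi-global practical asymptotic stability for a small control bandwidth $\kappa$, a large filter bandwidth $\omega$, and a much larger observer bandwidth $\lambda$. Two restrictions remain. First, the estimated lumped uncertainty is assumed to stay strictly within the magnitude limit at all times. This is a condition on the closed-loop solution, and Coriolis forces can violate it at high speed. Second, the rate bound supplied by the filter is proportional to $\omega$, so a prescribed rate limit is not guaranteed.

This paper removes both restrictions for passive vehicles that belong to a known family. At high speed, Coriolis forces do no work and need not be cancelled. Only the disturbance must be cancelled, but a controller that does not know the model cannot separate the two. We let each model in a finite bank propose a disturbance, and we favor the proposals that would have done the most work on the vehicle. With $N$ models and speeds up to $V$, the weights can move slowly enough for the rate limit while the energy injected by wrong proposals is $O(V\log N)$. Reaching speed $V$ takes energy of order $V^2$. Hence the speed stays bounded even without damping.

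Under the uniform model bounds and passivity of Assumption~\ref{as:vehicle}, the main contributions are:
\begin{itemize}
\item A two-mode IC-ADRC that respects both limits. The limits need only exceed the bounds on the static load (disturbance and restoring force) and on the disturbance rate.
\item A proof of practical stability with residual $O(1/\omega+1/\lambda)$, for every $\kappa>0$, all large $\omega$ and $\lambda$ in either order, and noise up to $\lambda^{-3}$. The result is semi-global, with no damping required, for families of polynomial growth with small covering numbers. It is global for pose-periodic families whose drag is unbounded in the speed.
\item A converse for arbitrary inputs. Apart from equality, the rate condition is necessary, and so is the magnitude condition in channels without restoring force.
\end{itemize}

We know of no earlier semi-global result for uncertain, undamped vehicles under these actuator conditions. The individual tools are known. They are high-gain observers \cite{khalilpraly}, saturated integrator-chain feedback \cite{teel}, inertia-weighted sliding-mode analysis \cite{utkin}, hysteresis between local and global controllers \cite{prieur}, and model banks \cite{narendra}. Exponential weights come from online learning \cite{freund,sorin}, and their logarithmic storage function is also known \cite{cheung}. Rate-limiting a compensation term to assist an observer appears in \cite{chen}, and control without identifying the true model is studied in \cite{ho}. The step taken here is to drive the weights by mechanical work and to balance their storage against the rate margin.

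%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries and Problem Formulation}

This section fixes the notation, the vehicle class, and the control objective.

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$, and $\|\cdot\|_\infty$ is the maximum norm. The map $\sat(u,X)$ clips each $u_i$ to $[-X_i,X_i]$. A scalar $X$ applies to every component. Relations involving derivatives of Lipschitz signals hold almost everywhere.

\subsection{Vehicle Kinematics and Dynamics}

We use the inertial-frame model of \cite{le,fossen}, with any number $n$ of degrees of freedom (DOF):
\begin{equation}\label{eq:plant}
\begin{gathered}
\dot\eta=v,\qquad y=\eta+n_y,\\
M(\eta)\dot v+h(\eta,v)+g(\eta)=\tau+w(t).
\end{gathered}
\end{equation}
Here $\eta\in\R^n$ is the pose, $h=(C_{\rm Cor}+D)v$ collects the Coriolis and drag forces, and $g$ is the restoring force. The input is $\tau$ and the measurement noise is $n_y$. The disturbance $w$ includes any constant net buoyancy. We write $a=\dot v$, $p=(\eta,v,a)$, and $\dot M=\sum_i v_i\,\partial M/\partial\eta_i$. The vehicle is an unknown member of a known family $\mathcal F$.

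\begin{assumption}\label{as:vehicle}
There are constants $m,\bar m,c_0>0$ and a nondecreasing function $c_h$ with the following properties. For each vehicle in $\mathcal F$, the maps $M=M^\top$, $h$, and $g=\nabla P$ are $C^1$, and $h(\eta,0)=0$. For all $\eta,v$,
\begin{gather*}
mI\preceq M\preceq\bar mI,\qquad \|\dot M\|\le c_0\|v\|,\qquad 0\le P\le c_0,\\
\|g\|\le c_0,\quad \Big\|\frac{\partial g}{\partial\eta}\Big\|\le c_0,\quad
\Big\|\frac{\partial h}{\partial(\eta,v)}\Big\|\le c_h(\|v\|),\\
\mathcal D(\eta,v):=v^\top h-\tfrac12v^\top\dot Mv\ge0 .
\end{gather*}
\end{assumption}

The last inequality expresses passivity. The energy $E=\frac12v^\top Mv+P$ satisfies
\begin{equation}\label{eq:energy}
\dot E=v^\top(\tau+w)-\mathcal D .
\end{equation}
In the standard model, $\mathcal D=v^\top Dv$ \cite{fossen}. We allow $\mathcal D\equiv0$.

Define the distance between two vehicles at speeds up to $V$ by
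\[
\operatorname{dist}_V=\sup_{\eta,\ \|v\|\le V}\big(\|M-M'\|+\|h-h'\|+\|g-g'\|\big).
\]
Let $\mathcal N(V,\varepsilon)$ be the smallest size of a subset of $\mathcal F$ that comes within distance $\varepsilon$ of every member.

\begin{assumption}\label{as:family}
At least one of the following holds.
\begin{enumerate}
\item[(a)] The function $c_h$ is bounded by a polynomial, and for every $q>0$, $\log\mathcal N(V,V^{-q})=o(V)$ as $V\to\infty$.
\item[(b)] All members are $2\pi$-periodic in each component of $\eta$, and $\mathcal D/\|v\|\to\infty$ as $\|v\|\to\infty$, uniformly over $\eta$ and $\mathcal F$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:family}
Suppose that $\mathcal F$ is indexed by $\theta$ in a bounded subset of $\R^k$, and that $\operatorname{dist}_V$ is at most $\|\theta-\theta'\|$ times a polynomial in $V$. A grid then gives $\log\mathcal N(V,V^{-q})=O(\log V)$. Thus (a) covers uncertain masses, added masses, restoring coefficients, and linear or quadratic drag coefficients, including zero drag.

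Case (b) needs no parameterization. Its periodicity holds when the model depends on the pose only through angles. There $\mathcal N(V,\varepsilon)$ is finite by the Arzel\`a--Ascoli theorem, since the models are uniformly bounded and equi-Lipschitz on $[0,2\pi]^n\times\{\|v\|\le V\}$. \hfill$\circ$
\end{remark}

\begin{remark}
The bound $M\succeq mI$ is a uniform version of the hypothesis in \cite{le} that $M(\eta)$ is nonsingular everywhere. It holds for the usual 3-DOF and 4-DOF models. For a 6-DOF Euler-angle model, both hypotheses are idealizations that disregard the singularity at pitch $\pm90^\circ$. \hfill$\circ$
\end{remark}

\subsection{Problem Formulation}

The input must be Lipschitz and satisfy
\begin{equation}\label{eq:limits}
|\tau_i|\le U_i,\qquad|\dot\tau_i|\le R_i,\qquad i=1,\dots,n .
\end{equation}

\begin{assumption}\label{as:dist}
The disturbance is Lipschitz. For known vectors $W,L$ and all $t,\eta,i$,
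\[
|w_i(t)|\le W_i,\quad|w_i(t)-g_i(\eta)|\le W_i,\quad|\dot w_i(t)|\le L_i .
\]
\end{assumption}

Our only condition on the actuators is
\begin{equation}\label{eq:margin}
\delta:=\min_i\min\{U_i-W_i,\ R_i-L_i\}>0 .
\end{equation}
It does not involve $M$, $h$, the initial state, or any closed-loop signal. The objective is a feedback from $y$ such that:
\begin{enumerate}
\item the limits \eqref{eq:limits} hold at all times;
\item the origin is practically asymptotically stable, with any prescribed accuracy and from any prescribed bounded set, uniformly over $\mathcal F$ and the disturbances.
\end{enumerate}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Method}

This section constructs the controller and proves the main theorem. The chain of ESO, command, saturation, and filter is that of \cite{le}. The command now has a holding mode and a braking mode, and the filter is rate-limited. Assumptions~\ref{as:vehicle}--\ref{as:dist} and \eqref{eq:margin} hold throughout the section.

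\subsection{ESO Design}

Choose any nominal mass $m_n>0$ and a bandwidth $\lambda\ge1$. The ESO of \cite{le}, with nominal inertia $m_nI$, is
\begin{equation}\label{eq:eso}
\begin{aligned}
\dot{\hat\eta}&=\hat v+3\lambda(y-\hat\eta),\\
\dot{\hat v}&=\hat a+3\lambda^2(y-\hat\eta),\qquad \hat a:=\tau/m_n+\hat\mu,\\
\dot{\hat\mu}&=\lambda^3(y-\hat\eta).
\end{aligned}
\end{equation}
Set $\hat p=(\hat\eta,\hat v,\hat a)$, $\rho=\|v\|+\|a\|$, and $\hat\rho=\|\hat v\|+\|\hat a\|$.

\subsection{ADRC Design}

The command uses bandwidths $\kappa,\omega>0$ and a design speed $V\ge2$. It also uses thresholds $0<b<r$ and constants $\gamma,d,\varepsilon>0$, whose values are given in \eqref{eq:r}, \eqref{eq:b}, and \eqref{eq:par}.

\subsubsection{Holding mode}
Define
\[
S(p)=a+\kappa v+\kappa\sat(v+\kappa\eta,b),
\]
and command
\begin{equation}\label{eq:hold}
\tau_c=\tau-m_nS(\hat p).
\end{equation}
When $\|\hat v+\kappa\hat\eta\|_\infty\le b$, this is the law $\tau_c=-m_n(\kappa^2\hat\eta+2\kappa\hat v+\hat\mu)$ of \cite{le}.

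\subsubsection{Braking mode}
Take a bank of $N=\mathcal N(V,\varepsilon)$ vehicles $(M_j,h_j,g_j)\in\mathcal F$ that is $\varepsilon$-dense for $\operatorname{dist}_V$. Put
\[
Y_j(p)=M_j(\eta)a+h_j(\eta,v)+g_j(\eta).
\]
Model $j$ proposes the disturbance $\hat w_j$ generated by
\begin{equation}\label{eq:expert}
\dot{\hat w}_j=\sat\big(\omega[\sat(Y_j(\hat p)-\tau,W)-\hat w_j],\,L^+\big),
\end{equation}
where $\hat w_j(0)=0$ and $L_i^+=L_i+\delta/4$. These filters run in both modes. During braking, with $\bar v=\sat(\hat v,V)$,
\begin{gather}
\dot\pi_j=\gamma\,\pi_j\,\bar v^\top(\hat w_j-\bar w),\qquad
\bar w=\sum_{j=1}^N\pi_j\hat w_j,\label{eq:weights}\\
\tau_c=-\bar w-d\,\bar v.\label{eq:brake}
\end{gather}
Each braking interval starts with $\pi_j=1/N$. The weights are then proportional to $\exp(\gamma\int\bar v^\top\hat w_j\,dt)$, so they remain positive and sum to one.

\subsubsection{Switching rule}
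The controller starts in holding if $\hat\rho(0)\le b$, and in braking otherwise. Braking ends when $\hat\rho$ falls to $b$. Holding ends when $\hat\rho$ rises to $r$.

\subsection{Low-pass Filter}

In both modes, the applied input obeys
\begin{equation}\label{eq:filter}
\dot\tau=\sat\big(\omega[\sat(\tau_c,U)-\tau],\,R\big),\qquad|\tau_i(0)|\le U_i .
\end{equation}
The next lemma applies to each component of \eqref{eq:expert} and \eqref{eq:filter}.

\begin{lemma}\label{lem:filter}
Let $\dot x=\sat(\omega[\sat(u,X_0)-x],X_1)$ be scalar, with $|x(0)|\le X_0$. Then $|x|\le X_0$ and $|\dot x|\le X_1$. Suppose also that a Lipschitz signal $f$ satisfies
\[
|f|\le X_0,\qquad|\dot f|\le X_1-\delta/4,\qquad|u-f|\le\varepsilon_0
\]
on $[t_1,t_2]$. Then $|x-f|\le\varepsilon_0+X_1/\omega$ on $[t_1+8X_0/\delta,\,t_2]$.
\end{lemma}

{\bf Proof.}
The rate bound is built in, and $x\dot x\le0$ whenever $|x|\ge X_0$. Since $|f|\le X_0$, we have $|\sat(u,X_0)-f|\le\varepsilon_0$. If $|x-f|>\varepsilon_0+X_1/\omega$, then $x$ moves toward $f$ at rate $X_1$, so $|x-f|$ decreases at rate at least $\delta/4$. Its value at $t_1$ is at most $2X_0$. \hfill$\Box$

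\subsection{Closed-loop Error Dynamics}

This subsection bounds the observer error and each mode separately, and then combines the bounds. By the \emph{data} we mean $n$, $U$, $R$, $\kappa$, $m_n$, and the bounds in Assumptions~\ref{as:vehicle} and~\ref{as:dist}. The letter $c$ denotes positive constants that depend only on the data, while $c_V$ may also depend on $V$. Neither depends on $N$, $\omega$, or $\lambda$. Put $F=\|U\|+\|W\|$.

\subsubsection{ESO estimation error}
As in \cite{le}, let
\[
\zeta=\big(\lambda^2(\eta-\hat\eta),\ \lambda(v-\hat v),\ a-\hat a\big).
\]
Then $\|p-\hat p\|\le\|\zeta\|$ and $|\rho-\hat\rho|\le2\|\zeta\|$. By \eqref{eq:eso},
\begin{equation}\label{eq:zetadyn}
\dot\zeta=\lambda H\zeta+(0,0,\dot a-\dot\tau/m_n)-\lambda^3(3n_y,3n_y,n_y),
\end{equation}
where
\[
H=\begin{bmatrix}-3I&I&0\\-3I&0&I\\-I&0&0\end{bmatrix}.
\]
The only eigenvalue of $H$ is $-1$, so $\|e^{Ht}\|\le c_He^{-t/2}$ for some $c_H\ge1$. From now on, $n_y$ is measurable and $\|n_y\|\le\lambda^{-3}$.

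\begin{lemma}\label{lem:apriori}
The closed loop has a unique solution on $[0,\infty)$. It has finitely many switches on bounded intervals, satisfies \eqref{eq:limits}, and obeys
\begin{equation}\label{eq:speed}
\|v(t)\|\le\sqrt{\bar m/m}\,\|v(0)\|+Ft/m .
\end{equation}
There are nondecreasing functions $A(V')\ge V'$ and $Z(V')>0$, determined by the data, with the following property. On any interval starting at $t_1$ on which $\|v\|\le V'$,
\begin{gather}
\|a\|\le A(V'),\qquad\|\dot a\|\le A(V'),\label{eq:A}\\
\|\zeta(t)\|\le c_He^{-\lambda(t-t_1)/2}\|\zeta(t_1)\|+Z(V')/\lambda .\label{eq:zeta}
\end{gather}
If $c_h$ is polynomially bounded, so is $A$.
\end{lemma}

{\bf Proof.}
In each mode, the vector field is locally Lipschitz in the state and measurable in time. Lemma~\ref{lem:filter} gives \eqref{eq:limits} and $|\hat w_{j,i}|\le W_i$. The kinetic energy $K=\frac12v^\top Mv$ satisfies
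\begin{equation}\label{eq:K}
\dot K=v^\top(\tau+w-g)-\mathcal D\le F\|v\|-\mathcal D .
\end{equation}
Thus $\frac{d}{dt}\sqrt{2K}\le F/\sqrt m$ where $K>0$, which gives \eqref{eq:speed}. The ESO is linear with locally bounded inputs. Hence no state escapes in finite time, and $\hat\rho$ is Lipschitz on bounded intervals. Since $b<r$, switches cannot accumulate.

If $\|v\|\le V'$, then $\|a\|\le a_0:=(F+V'c_h(V'))/m$. Differentiating \eqref{eq:plant} gives
\begin{gather}
M\dot a=\dot\tau+\dot w-(\dot Ma+\dot h+\dot g),\label{eq:jerk}\\
\|\dot Ma+\dot h+\dot g\|\le c_0\|v\|(\|a\|+1)+c_h(\|v\|)\rho .\label{eq:rem}
\end{gather}
Therefore $\|\dot a\|\le a_1$, where
\[
ma_1:=\|R\|+\|L\|+c_0V'(a_0+1)+c_h(V')(V'+a_0).
\]
Take $A(V')=\max\{V',a_0,a_1\}$. Variation of constants in \eqref{eq:zetadyn} gives \eqref{eq:zeta} with $Z(V')=2c_H(A(V')+\|R\|/m_n+5)$. \hfill$\Box$

Because of the rate limit, these bounds do not depend on $\omega$. For the design speed $V$, write
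\[
A=A(V),\qquad Z=Z(V),\qquad\vartheta=1/\omega+2Z/\lambda .
\]

\subsubsection{Holding dynamics}
Let $s=S(p)$ and $z=v+\kappa\eta$. By definition,
\begin{equation}\label{eq:cascade}
\begin{aligned}
\dot z&=-\kappa\sat(z,b)+s,\\
a=\dot v&=-\kappa v-\kappa\sat(z,b)+s .
\end{aligned}
\end{equation}
The map $S$ vanishes at zero and has Lipschitz constant at most $(1+\kappa)^2$. Set
\begin{equation}\label{eq:r}
\begin{aligned}
\bar s&=1+\kappa+\kappa\sqrt n,\\
c_s&=2c_0+c_h(1)+\bar m\kappa(2+\kappa)+c_0\bar s/2,\\
r&=\min\Big\{\frac12,\ \frac{\delta}{4c_s},\ \frac{\delta}{2\bar m+2c_h(1)+m_n\bar s}\Big\},\\
\kappa_1&=\min\{\kappa/2,\ \delta/(4\bar m\bar s)\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:hold}
There is $c_1\ge1$, depending on the data but not on $b\in(0,r)$ or $V$, such that the following holds. Let the controller be in holding on an interval starting at $t_1$, and put $\phi(t)=e^{-\kappa_1(t-t_1)}$. Suppose that on this interval, for some $\zeta_0\ge0$,
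\[
\|\zeta(t)\|\le\min\{r/2,\ \zeta_0\phi(t)+2Z/\lambda\}.
\]
Then $\rho\le2r\le1$ there, and
\begin{align}
\|s(t)\|&\le c_1[(\|s(t_1)\|+\zeta_0)\phi(t)+\vartheta],\label{eq:H1}\\
\rho(t)&\le c_1[(\rho(t_1)+\zeta_0)\phi(t)+b+\vartheta].\label{eq:H2}
\end{align}
If in addition $\|z(t_1)\|_\infty\le b$ and $\|s\|\le\kappa b$ on the interval, then
\begin{equation}\label{eq:H3}
\|p(t)\|\le c_1[(\|p(t_1)\|+\zeta_0)\phi(t)+\vartheta].
\end{equation}
\end{lemma}

{\bf Proof.}
In holding, $\hat\rho\le r$. Hence $\rho\le2r\le1$ and $\|s\|\le\bar s$, and $\hat s:=S(\hat p)$ satisfies $\|\hat s\|\le\bar sr$. Since $\tau=Ma+h+g-w$,
\[
|\tau_{c,i}|\le W_i+2r(\bar m+c_h(1))+m_n\bar sr\le U_i .
\]
Thus \eqref{eq:filter} reduces to $\dot\tau=-\sat(\omega m_n\hat s,R)$.

For scalar $x$ and $k>0$, completing the square gives $x\sat(kx,R_i)\ge R_i|x|-R_i^2/(4k)$. Consequently,
\[
s_i\dot\tau_i\le-R_i|s_i|+\frac{R_i^2}{4\omega m_n}+2R_i|s_i-\hat s_i| .
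\]
Also, $\|\frac{d}{dt}\sat(z,b)\|\le\|a+\kappa v\|\le(1+\kappa)\rho$. With \eqref{eq:jerk} and \eqref{eq:rem}, this yields
\[
\|M\dot s-\dot\tau-\dot w\|\le[2c_0+c_h(1)+\bar m\kappa(2+\kappa)]\rho .
\]
Let $\Lambda=\sqrt{s^\top Ms}$. Using $\frac12s^\top\dot Ms\le\frac12c_0\bar s\rho\|s\|$ and $c_s\rho\le\delta/2$, we obtain
\begin{align*}
\tfrac{d}{dt}\tfrac12\Lambda^2&\le s^\top(\dot\tau+\dot w)+c_s\rho\|s\|\\
&\le-\tfrac\delta2\|s\|+c(1/\omega+\|\zeta\|).
\end{align*}
So there is $c'$, determined by the data, such that $\Lambda>c'(1/\omega+\|\zeta\|)$ implies
\[
\Lambda\dot\Lambda\le-\frac\delta4\|s\|\le-\frac{\delta\|s\|^2}{4\bar s}\le-\kappa_1\Lambda^2 .
\]
Put $\bar\Lambda=(\Lambda(t_1)+c'\zeta_0)\phi+c'\vartheta$. Wherever $\Lambda>\bar\Lambda$, we have $\dot\Lambda\le-\kappa_1\bar\Lambda\le\dot{\bar\Lambda}$. Hence $\Lambda\le\bar\Lambda$, which proves \eqref{eq:H1}.

The second equation of \eqref{eq:cascade} gives
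\[
\|v(t)\|\le\phi(t)\|v(t_1)\|+\sqrt n\,b+\int_{t_1}^te^{-\kappa(t-u)}\|s(u)\|\,du .
\]
Since $\kappa_1\le\kappa/2$, the convolution of $\phi$ with $e^{-\kappa t}$ is at most $2\phi/\kappa$. Insert \eqref{eq:H1} and $\|s(t_1)\|\le(1+\kappa)\rho(t_1)+\kappa\sqrt n\,b$, and then bound $a$ by \eqref{eq:cascade}. This proves \eqref{eq:H2}.

Under the additional hypotheses, $|z_i|$ cannot increase while $|z_i|\ge b$. Thus $\|z\|_\infty\le b$ throughout, and \eqref{eq:cascade} is linear. The same convolution estimate bounds first $z$ and then $v$. Since $\eta=(z-v)/\kappa$ and $a=s-\kappa v-\kappa z$, \eqref{eq:H3} follows. \hfill$\Box$

We now fix
\begin{equation}\label{eq:b}
b=r/(8c_1),
\end{equation}
which depends only on the data.

\subsubsection{Braking dynamics}
Choose
\begin{equation}\label{eq:par}
\begin{aligned}
\gamma&=\frac{\delta}{8\sqrt n\,V\|U\|^2},& d&=\frac{\delta}{4A},\\
\alpha&=\frac{b^5}{4(24A)^3},&\varepsilon&=\frac{d\alpha}{4\sqrt n\,A^2}.
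\end{aligned}
\end{equation}
Thus $1/\gamma=cV$ and $\varepsilon=cA^{-6}$. Let $\star$ index a bank model within distance $\varepsilon$ of the true vehicle. This index is used only in the analysis. Define
\[
\Phi=E+\gamma^{-1}\log(1/\pi_\star)\ \ge\ \tfrac12m\|v\|^2 .
\]
By \eqref{eq:weights}, the second term of $\Phi$ has derivative $-\bar v^\top(\hat w_\star-\bar w)$, whose modulus is at most $2\sqrt n\,V\|W\|$. On a braking interval that began at $t_b$, it follows that
\begin{equation}\label{eq:Phi0}
\Phi(t)\le E(t)+cV(\log N+t-t_b).
\end{equation}

\begin{lemma}\label{lem:brake}
There is $\vartheta_V\in(0,b/4]$, depending only on the data and $V$, such that the following holds when $\vartheta\le\vartheta_V$. Let the controller be in braking on $[t_1,t_2]$, with $\|v\|\le V$ and $\|\zeta\|\le2Z/\lambda$ there. Then
\begin{equation}\label{eq:Phi}
\Phi(t_2)\le\Phi(t_1)+cV-\tfrac12d\alpha\,(t_2-t_1).
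\end{equation}
\end{lemma}

{\bf Proof.}
We first show that the actuators can follow $f=-\bar w-dv$. Its magnitude satisfies $|f_i|\le W_i+dV\le U_i$. By \eqref{eq:weights},
\[
\dot{\bar w}_i=\sum_j\pi_j\dot{\hat w}_{j,i}
+\gamma\sum_j\pi_j\,\bar v^\top(\hat w_j-\bar w)\,\hat w_{j,i}.
\]
The first sum has modulus at most $L_i+\delta/4$. The second term has modulus at most $2\gamma\sqrt n\,V\|W\|^2\le\delta/4$, whatever the value of $N$. Since $d\|a\|\le\delta/4$, we get $|\dot f_i|\le R_i-\delta/4$.

Because $\|v\|\le V$, we have $\|\bar v-v\|\le\|\zeta\|\le\vartheta$, and so $\|\tau_c-f\|\le d\vartheta$. With $T_f=8\|U\|/\delta$, Lemma~\ref{lem:filter} gives
\begin{equation}\label{eq:track1}
\|\tau+\bar w+dv\|\le c\vartheta\quad\text{on }[t_1+T_f,t_2].
\end{equation}

Next, \eqref{eq:plant} and the choice of $\star$ give $\|Y_\star(p)-\tau-w\|\le A\varepsilon$. Since $\|\zeta\|\le1$, Assumption~\ref{as:vehicle} gives $\|Y_\star(\hat p)-Y_\star(p)\|\le c_V\vartheta$. Lemma~\ref{lem:filter}, applied to \eqref{eq:expert} with target $w_i$, yields
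\begin{equation}\label{eq:track2}
\|\hat w_\star-w\|\le\sqrt n\,A\varepsilon+c_V\vartheta\quad\text{on }[t_1+T_f,t_2].
\end{equation}

By \eqref{eq:energy} and $\mathcal D\ge0$,
\begin{align*}
\dot\Phi&\le v^\top(\tau+w)-\bar v^\top(\hat w_\star-\bar w)\\
&=v^\top(\tau+\bar w)+v^\top(w-\hat w_\star)+(v-\bar v)^\top(\hat w_\star-\bar w).
\end{align*}
The first line is at most $cV$ on all of $[t_1,t_2]$. After $t_1+T_f$, inserting \eqref{eq:track1} and \eqref{eq:track2} in the second line and using $V\le A$ gives
\begin{equation}\label{eq:Phidot}
\begin{aligned}
\dot\Phi&\le-d\|v\|^2+\sqrt n\,A^2\varepsilon+c_V\vartheta\\
&\le-d\|v\|^2+d\alpha/2 ,
\end{aligned}
\end{equation}
where $\vartheta_V$ is chosen so that $c_V\vartheta_V\le d\alpha/4$.

It remains to bound the average of $\|v\|^2$ from below. Let $\ell=b/(2A)\le1$, take $[t,t+\ell]\subset[t_1,t_2]$, and let $v_m$ be the largest speed on this subinterval. Taylor's formula and \eqref{eq:A} give $\|a(t)\|\le2v_m/\ell+A\ell/2$. In braking, $\rho\ge b-2\|\zeta\|\ge b/2$. Therefore
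\[
b/2\le\rho(t)\le3v_m/\ell+b/4,
\]
so $v_m\ge b\ell/12$. Since $v$ is $A$-Lipschitz, $\|v\|\ge b\ell/24$ on a part of the subinterval of length $b\ell/(24A)\le\ell/2$. Hence
\[
\int_t^{t+\ell}\|v\|^2\ge\frac{(b\ell)^3}{24^3A}=\alpha\ell .
\]
The integral of $\|v\|^2$ over any subinterval of length $T$ is thus at least $\alpha(T-\ell)$. Integrate $\dot\Phi\le cV$ over the first $T_f$ time units and \eqref{eq:Phidot} over the rest, if any. Since $d\alpha(\ell+T_f)\le c$, this gives \eqref{eq:Phi}. \hfill$\Box$

\subsubsection{Closed-loop dynamics}
The closed-loop error state is
\[
\chi=(p,\zeta)=(\eta,v,a,\zeta).
\]
In \cite{le}, a modified filter error takes the place of $a$. In the unsaturated regime treated there, that error is the nominal inertia times $a+2\kappa v+\kappa^2\eta$. The two error states thus differ by a linear change of coordinates that is independent of $\omega$ and $\lambda$.

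\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:vehicle}--\ref{as:dist} and the margin condition \eqref{eq:margin} hold, and fix any $\kappa,m_n>0$. Under Assumption~\ref{as:family}(a), let $\Delta>0$ be any finite number. Under Assumption~\ref{as:family}(b), let $\Delta=\infty$.

There exist a design speed $V$, constants $\lambda^*,C>0$, and a nondecreasing function $\Gamma$ such that the controller \eqref{eq:eso}--\eqref{eq:filter}, with parameters \eqref{eq:r}, \eqref{eq:b}, and \eqref{eq:par}, has a finite bank and the following property. Take any $\omega\ge\lambda^*$ and $\lambda\ge\lambda^*$, any vehicle in $\mathcal F$, any disturbance satisfying Assumption~\ref{as:dist}, and any measurable noise with $\|n_y\|\le\lambda^{-3}$. If $|\tau_i(0)|\le U_i$ for all $i$ and $\chi_0:=\|\chi(0)\|\le\Delta$, then the input satisfies \eqref{eq:limits}, the controller eventually remains in holding, and
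\begin{equation}\label{eq:main}
\|\chi(t)\|\le\Gamma(\chi_0)\,\chi_0\,e^{-\kappa_1t}+C\Big(\frac1\omega+\frac1\lambda\Big),\quad t\ge0 .
\end{equation}
\end{theorem}

{\bf Proof.}
Lemma~\ref{lem:apriori} gives \eqref{eq:limits}. The rest takes four steps: a speed bound, capture by the holding mode, convergence, and a separate estimate for small initial errors. Once $V$ is chosen in Step~1, we take $\lambda^*\ge\max\{1,2\kappa_1\}$ so large that $\omega,\lambda\ge\lambda^*$ implies
\[
\vartheta\le\vartheta_V\le b/4,\qquad c_1\vartheta\le\kappa b/4,
\]
and, in case (a), $c_H\Delta e^{-\lambda/2}\le Z/\lambda$. The times $T_k$ below are nondecreasing functions of $\chi_0$. They do not depend on $\omega$, $\lambda$, the vehicle, the disturbance, or the noise.

\textit{Step 1: Speed bound.}
We find $V$ and $T_1$ such that
\begin{equation}\label{eq:settled}
\|v(t)\|\le V,\qquad\|\zeta(t)\|\le2Z/\lambda,\qquad t\ge T_1 .
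\end{equation}

Consider case (a). By \eqref{eq:speed}, $\|v\|\le c(1+\Delta)$ on $[0,1]$. Take $V\ge2$ larger than this bound, and suppose that $\|v\|$ first reaches $V$ at a time $t_V>1$. By \eqref{eq:zeta}, $\|\zeta\|\le2Z/\lambda$ on $[1,t_V]$. On that interval, holding implies $\|v\|\le1$, so $t_V$ lies inside a braking interval.

Let $t_b$ be the start of that interval, and put $t_1=\max\{1,t_b\}$. Then $t_1-t_b\le1$ and $E(t_1)\le c(1+\Delta^2)$. Inequalities \eqref{eq:Phi0} and \eqref{eq:Phi} give
\begin{equation}\label{eq:key}
\tfrac12mV^2\le\Phi(t_V)\le c(1+\Delta^2)+cV(1+\log N),
\end{equation}
with $c$ independent of $V$. Since $A$ is polynomially bounded, there is $q>0$ such that $\varepsilon=cA^{-6}\ge V^{-q}$ for all large $V$. Hence $N$ is finite and
\[
\log N\le\log\mathcal N(V,V^{-q})=o(V).
\]
Fix $V$ so large that the right side of \eqref{eq:key} is smaller than $\frac12mV^2$. Then $t_V$ cannot exist. Thus $\|v\|<V$ at all times, and \eqref{eq:settled} holds with $T_1=1$.

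Consider case (b). Choose $v_0\ge2$ such that $\mathcal D\ge(F+1)\|v\|$ whenever $\|v\|\ge v_0$. Put $V=v_0\sqrt{\bar m/m}$. The bank is finite by Remark~\ref{rem:family}. By \eqref{eq:K}, $\dot K\le-1$ whenever $K\ge\frac12\bar mv_0^2$, so
\[
K(t)\le\max\{K(0)-t,\ \tfrac12\bar mv_0^2\}.
\]
Hence $\|v\|\le V$ from $t_0=\frac12\bar m\chi_0^2$ on, and at all times
\begin{equation}\label{eq:Vprime}
\|v\|\le V':=\max\{V,\sqrt{\bar m/m}\,\chi_0\}.
\end{equation}
By \eqref{eq:zeta}, $\|\zeta(t_0)\|\le c_H\chi_0+Z(V')$. Apply \eqref{eq:zeta} again from $t_0$, and use $e^{-\lambda u/2}\le2/(\lambda u)$ for $u>0$. This gives \eqref{eq:settled} with
\[
T_1=t_0+2c_H\big(c_H\chi_0+Z(V')\big)/Z .
\]

The bound \eqref{eq:Vprime} holds in both cases. With $\dot\eta=v$, \eqref{eq:A}, and \eqref{eq:zeta}, it provides a nondecreasing function $B$, independent of $\omega$ and $\lambda$, such that
\begin{equation}\label{eq:B}
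\|\chi(t)\|\le B(\chi_0)(1+t),\qquad t\ge0 .
\end{equation}

\textit{Step 2: Capture by the holding mode.}
Consider the part of a braking interval that lies after $T_1$. At its left endpoint, \eqref{eq:Phi0} gives
\[
\Phi\le\tfrac12\bar mV^2+c_0+cV(\log N+T_1).
\]
Since $\Phi\ge0$, \eqref{eq:Phi} bounds the length of this part by a finite time $T_b$.

A holding interval can end after $T_1$ only at a time when $\rho\ge r-2\|\zeta\|>r/2$. Apply \eqref{eq:H2} with $\zeta_0=0$ from any $t_1\ge T_1$ in that interval. It shows that
\[
\rho(t_1)\phi(t)\le2b\quad\Longrightarrow\quad\rho(t)\le4c_1b=r/2 .
\]
If holding is entered from braking at $t_1\ge T_1$, then $\rho(t_1)\le b+2\|\zeta(t_1)\|\le2b$, so it never ends. If holding is already in force at $T_1$, then $\rho(T_1)\le2r$. It therefore ends within $T_h=\kappa_1^{-1}\log(r/b)$ or never. In every case, the controller remains in holding from $T_2=T_1+T_h+T_b$ on.

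\textit{Step 3: Convergence.}
Apply \eqref{eq:H1} from $T_2$, with $\zeta_0=0$ and $\|s(T_2)\|\le\bar s$. After a further time that depends only on the data, $\|s\|\le\kappa b/2$. From then on, \eqref{eq:cascade} shows that $|z_i|$ decreases at rate at least $\kappa b/2$ while $|z_i|>b$. By \eqref{eq:B}, there is thus a time $T_3$ from which $\|z\|_\infty\le b$ and $\|s\|\le\kappa b$.

Use \eqref{eq:B} before $T_3$, and use \eqref{eq:H3} and \eqref{eq:settled} after $T_3$. This gives
\begin{equation}\label{eq:large}
\|\chi(t)\|\le\Gamma_0(\chi_0)e^{-\kappa_1t}+(c_1+1)\vartheta,\qquad t\ge0,
\end{equation}
where $\Gamma_0=c_1B\,(1+T_3)e^{\kappa_1T_3}$.

\textit{Step 4: Small initial errors.}
Choose $\Delta_0\in(0,1]$ such that
\begin{gather*}
\max\{8c_H,\,1+\kappa\}\,\Delta_0\le b,\\
c_1[(1+\kappa)^2+c_H]\Delta_0\le\kappa b/2,
\end{gather*}
and let $\chi_0\le\Delta_0$. Step~1 gives $\|v\|\le V$ at all times in both cases. By \eqref{eq:zeta},
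\[
\|\zeta(t)\|\le c_H\chi_0e^{-\kappa_1t}+Z/\lambda\le b/4 .
\]
Since $\hat\rho(0)\le4\chi_0\le b$, the controller starts in holding. Lemma~\ref{lem:hold} applies with $t_1=0$ and $\zeta_0=c_H\chi_0$. By \eqref{eq:H2}, $\rho\le4c_1b=r/2$, so holding never ends. By \eqref{eq:H1}, $\|s\|\le\kappa b$. Also, $\|z(0)\|\le(1+\kappa)\chi_0\le b$. Hence \eqref{eq:H3} applies, and
\begin{equation}\label{eq:small}
\|\chi(t)\|\le c_2\chi_0e^{-\kappa_1t}+(c_1+1)\vartheta,
\end{equation}
where $c_2=c_1(1+c_H)+c_H$.

Finally, use \eqref{eq:small} for $\chi_0\le\Delta_0$ and \eqref{eq:large} otherwise. This proves \eqref{eq:main} with $\Gamma=\max\{c_2,\Gamma_0/\Delta_0\}$ and $C=(c_1+1)\max\{1,2Z\}$. \hfill$\Box$

\begin{remark}
After $\Gamma$ is enlarged to a continuous nondecreasing function, the first term of \eqref{eq:main} is of class $\mathcal{KL}$. Taking $\omega,\lambda\ge\max\{\lambda^*,2C/\nu\}$ then gives the estimate $\|\chi(t)\|\le\beta(\chi_0,t)+\nu$ of \cite[Thm.~1]{le}, for any accuracy $\nu>0$.

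The tuning order is as follows. First choose $\kappa$ and $m_n$, which fix $r$ and $b$. Next choose $V$, which fixes $\gamma$, $d$, and the bank. The bandwidths $\omega$ and $\lambda$ come last and need no separation from each other. Any $\kappa$ is allowed, but the guaranteed decay rate $\kappa_1$ remains limited by the margin $\delta$. \hfill$\circ$
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analytical Validation}

This section examines the necessity of \eqref{eq:margin} and compares Theorem~\ref{thm:main} with \cite{le}. No simulations or experiments are reported.

\subsection{Necessity of the Actuator Margins}

\begin{theorem}\label{thm:converse}
Fix a vehicle satisfying Assumption~\ref{as:vehicle}, with $G_j:=\sup_\eta|g_j(\eta)|<W_j$ for all $j$. Suppose that, for some $i$, either
\begin{enumerate}
\item $L_i>R_i$, or
\item $g_i\equiv0$ and $W_i>U_i$.
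\end{enumerate}
Then there exist $\nu_0>0$ and a smooth disturbance satisfying Assumption~\ref{as:dist} such that
\[
\limsup_{t\to\infty}\|(\eta(t),v(t))\|\ge\nu_0
\]
for every initial state and every input satisfying \eqref{eq:limits}. This includes inputs chosen with knowledge of the vehicle and of the future disturbance.
\end{theorem}

{\bf Proof.}
Suppose that $\|(\eta,v)\|\le\nu\le1$ for all large $t$. Let $\varphi$ be a smooth scalar function with compact support in that range of times. Integrating \eqref{eq:plant} by parts gives
\begin{multline*}
\int\varphi\,(\tau+w-g(0))\,dt\\
=\int\big[-\dot\varphi Mv+\varphi\,(h-\dot Mv+g(\eta)-g(0))\big]dt .
\end{multline*}
By Assumption~\ref{as:vehicle}, the right side has norm at most $c_\varphi\nu$. The constant $c_\varphi$ is unchanged by time shifts of $\varphi$ and does not depend on the solution. Set $w_j=0$ for $j\ne i$.

In the first case, choose a smooth periodic $w_i$ with $|w_i|\le W_i-G_i$ and $|\dot w_i|\le L_i$, such that $\dot w_i=L_i$ on some interval. Take a smooth nonzero $\psi\ge0$ supported in that interval, shift it by sufficiently many periods, and let $\varphi=-\dot\psi$. Then
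\[
c_\varphi\nu\ge\int\psi\,(\dot\tau_i+\dot w_i)\,dt\ge(L_i-R_i)\int\psi\,dt .
\]
In the second case, take $w_i\equiv W_i$ and a shift of a fixed nonzero $\varphi\ge0$. Then $c_\varphi\nu\ge(W_i-U_i)\int\varphi\,dt$. In both cases, $\nu$ has a positive lower bound that is independent of the input and the initial state. Let $\nu_0$ be the smaller of this bound and $1$. \hfill$\Box$

The equality cases $U_i=W_i$ and $R_i=L_i$ are not settled here. Neither is the exact magnitude threshold in a channel with a restoring force.

\subsection{Comparative Evaluation}

Consider an undamped planar vehicle with pose $(\eta_1,\eta_2,\psi)$, $g=0$, and kinetic energy
\[
\tfrac12\big(m_1u_1^2+m_2u_2^2+m_3\dot\psi^2\big).
\]
Here $u_1,u_2$ are the surge and sway velocities, and the unknown $m_k$ lie in a compact subinterval of $(0,\infty)$. The force $h$ is quadratic in $v$ and linear in the $m_k$. By Remark~\ref{rem:family}, this family satisfies Assumptions~\ref{as:vehicle} and~\ref{as:family}(a), with $\mathcal D\equiv0$.

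The yaw equation is
\[
m_3\ddot\psi+(m_2-m_1)u_1u_2=\tau_3+w_3 .
\]
With the nominal inertia $M(0)$ used in \cite{le}, the lumped yaw uncertainty is $w_3-(m_2-m_1)u_1u_2$. Suppose that the observer is initialized exactly and that $|(m_2-m_1)u_1u_2|>U_3+W_3$ at the initial time. Then the hypothesis of \cite[Thm.~1]{le} fails at once, for every tuning. Theorem~\ref{thm:main} covers any bounded set of such initial states, with any $U_i>W_i$ and $R_i>L_i$.

\begin{table}[htb]
\centering
\caption{Hypotheses and Guarantees}
\label{tab:compare}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{p{2.2cm}p{2.6cm}p{2.8cm}}
\toprule
&\textbf{\cite[Thm.~1]{le}}&\textbf{Theorem~\ref{thm:main}}\\
\midrule
Actuator condition&On the estimate, at all times&$U_i>W_i$, $R_i>L_i$\\
Saturation&Inactive&May be active\\
Given rate limit&Not guaranteed&Enforced\\
Initial errors&Compact set on which the condition holds&Any compact set in (a); all in (b)\\
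Bandwidths&Small $\kappa$, $\kappa\ll\omega\ll\lambda$&Any $\kappa$; $\omega,\lambda\ge\lambda^*$\\
Residual&Arbitrarily small&$C(1/\omega+1/\lambda)$\\
Noise&None&Up to $\lambda^{-3}$\\
Model&Smooth, $M(0)$ known&Assumptions~\ref{as:vehicle} and~\ref{as:family}\\
Controller&One mode&Two modes and a bank\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} summarizes the comparison. The two sets of hypotheses are not nested. We use passivity and a known family, which \cite{le} does not require, and in return every condition can be checked before the loop is closed. Our controller is also larger. A grid-based bank grows exponentially with the number of uncertain parameters, and the constants in \eqref{eq:par} are conservative.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

For passive, fully actuated vehicles with uniform model bounds, any positive margin over the static load and the disturbance rate suffices for practical stabilization from pose measurements with small noise. The result is semi-global and needs no damping when the known family has polynomial growth and small covering numbers. It is global for pose-periodic families whose drag is unbounded in the speed. The proof balances the speed of a weighted model bank against the energy that wrong models can inject. Open problems include smaller banks, undamped families with large covering numbers, a singularity-free attitude formulation with limits on individual thrusters, and experimental evaluation.

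\end{document}
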